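# Expected error reduction is asymptotically optimal for multiclass logistic classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected error reduction requests the label that is expected to lower the test error most after one posterior update. We ask how much is lost by looking only one step ahead, and show that in multinomial logistic classification nothing is lost to first order. For almost every parameter, $n$ times the posterior expected excess zero–one risk after $n$ labels converges almost surely to the value of an optimal design problem for the true Bayes boundary. No sequential strategy has a smaller lower limit. The result allows any number of classes and requires no symmetry or log-concavity of the feature density or the prior. The rule uses no pilot sample and no scheduled exploration. It remains optimal when the optimal design is singular, because it generates the information needed for the remaining parameters at a vanishing relative cost. We prove the corresponding theorem for logarithmic loss as well.

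**Keywords:** active learning; asymptotic efficiency; expected error reduction; multiclass classification; optimal design; value of information.

## 1. Introduction

When labels are expensive, a natural way to choose the next one is to ask which label would most improve the classifier. Expected error reduction (EER) does this directly. It updates the model with each possible label of a candidate, averages the resulting test errors, and selects the candidate with the smallest average (Roy and McCallum, 2001). Its Bayesian form underlies several current acquisition methods (Mussmann et al., 2022; Bickford Smith et al., 2023; Huang et al., 2026). The rule is optimal when one query remains. The long-standing question is what its myopia costs over many queries.

The general evidence is unfavorable. Myopic value of information can be worse than the best policy by a factor nearly linear in the number of hypotheses (Golovin et al., 2010). Under zero–one loss it can stall, because a label has no value unless it changes a prediction (Zhao et al., 2021). Mussmann (2026) noted the absence of approximation guarantees for the test loss of myopic rules and supplied one for Bayesian linear regression, where the posterior covariance does not depend on the labels.

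Sequential design theory gives sharper results for other rules. Greedy construction of optimal designs goes back to Wynn (1970). Asymptotic optimality is known for information maximization (Paninski, 2005; Kujala, 2016) and for greedy optimization of plug-in information criteria (Freise et al., 2021; Li and Zhao, 2024). Chaudhuri et al. (2015) analyze a two-stage method for likelihood loss. These objectives penalize error in every parameter direction, which zero–one risk does not.

For zero–one risk, Mussmann and Dasgupta (2022) bound the coefficient of $1/n$ in binary logistic regression on the sphere. Setoudehtazangi and McLachlan (2026a) express the curvature $H$ of multiclass risk as an integral over the faces of the Bayes boundary. Setoudehtazangi and McLachlan (2026b) derive the design criterion $\operatorname{tr}(HM^{-1})$, where $M$ is the information matrix, together with the marginal value of a label. They attain its minimum by a two-stage procedure when the information is uniformly nonsingular. These results concern specially constructed procedures and leave the efficiency of EER open.

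We settle this question for multinomial logistic models. If $r_n$ is the posterior expected excess risk, then EER satisfies

$$
nr_n\longrightarrow V(\theta)=\tfrac12\inf_\xi\operatorname{tr}\{H\,M(\xi)^{-1}\},
$$

while every strategy satisfies $\liminf nr_n\ge V(\theta)$. Here $\xi$ ranges over query distributions.

The main difficulty is that the optimal $M(\xi)$ can be singular. With two classes it may be best to query only on the boundary, where labels say nothing about the scale of the coefficients. Myopic rules that sample near an estimated root can converge to the wrong answer (Lai and Robbins, 1982). Even if the posterior is consistent, its spread in the poorly observed direction can make the error of a normal approximation much larger than the gains being compared.

Three arguments resolve this. First, for almost every parameter, no strategy can learn a face exactly without learning the whole parameter. Second, an integration by parts approximates the gain with a small relative error however ill-conditioned the design is. Third, if EER gathered too little information off the boundary, it would keep the class counts more evenly balanced than label noise permits.

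Section 2 defines the model and the rule. Section 3 gives the expansions and the lower bound, and Section 4 proves optimality. Section 5 treats logarithmic loss and a singular example. Sections 6 and 7 discuss scope and conclude. The proofs are collected in the Supplementary Material.

## 2. Sequential label acquisition and posterior risk

Let $U\subset\mathbb R^p$ be bounded, open and connected. Assume that its boundary is a finite union of smooth submanifolds of dimension less than $p$, with points allowed. Balls and polytopes are examples. Write $\mathcal X$ for the closure of $U$. The feature distribution $P$ has a density $q$ that is bounded, continuous and positive on $U$, and zero elsewhere.

There are $K\ge2$ classes. With $\bar x=(1,x)$, a query at $x$ returns a conditionally independent label with probabilities

$$
\tau_k(x;\vartheta)=\frac{\exp(\vartheta_k\cdot\bar x)}{\sum_l\exp(\vartheta_l\cdot\bar x)},
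\qquad \vartheta=(\vartheta_1,\dots,\vartheta_{K-1}),\quad \vartheta_K=0 .
$$

The prior has a bounded Lipschitz density $\pi$ on $\mathbb R^{(K-1)(p+1)}$ and a finite second moment. The true parameter is $\theta$.

A *strategy* chooses $x_{n+1}\in\mathcal X$ from the past observations $(x_i,Y_i)_{i\le n}$ and independent randomness. Let $\mathcal F_n$ be generated by these observations and $x_{n+1}$. Write $\pi_n$, $E_n$ and $m_n$ for the posterior, its expectation and its mean. In all statements, *almost surely* means with probability one under $\theta$, for $\pi$-almost every $\theta$.

The classifier $u\mapsto\arg\max_kE_n\tau_k(u)$ minimizes the posterior expected excess zero–one risk. The minimum is

$$
r_n=\int\Big\{E_n\max_k\tau_k(u)-\max_kE_n\tau_k(u)\Big\}\,dP(u).
$$

A query at $x$ lowers it in posterior expectation by

$$
G_n(x)=\int\Big\{\sum_y\max_kE_n[\tau_k(u)\tau_y(x)]-\max_kE_n\tau_k(u)\Big\}\,dP(u). \tag{2.1}
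$$

*Expected error reduction* takes $x_{n+1}$ to be any measurable maximizer of $G_n$ over a compact candidate set $\mathcal X_n\subset\mathcal X$. If every candidate has zero gain, it draws $x_{n+1}$ from $P$. The candidate sets may be random, and we require only that $\sup_{x\in\mathcal X}\operatorname{dist}(x,\mathcal X_n)\to0$ almost surely. This covers $\mathcal X_n=\mathcal X$ and a fresh pool of $n+1$ unlabeled points.

## 3. The oracle constant and the value of a label

Write $w_{kl}(\vartheta)=\vartheta_k-\vartheta_l$, and let $b_{kl}(\vartheta)$ be its last $p$ coordinates. Without an argument, these are evaluated at $\theta$. Let $e_1,\dots,e_{K-1}$ be the coordinate vectors of $\mathbb R^{K-1}$ and set $e_K=0$. The face between classes $k<l$ is

$$
F_{kl}=\{s\in U:\tau_k(s;\theta)=\tau_l(s;\theta)>\tau_j(s;\theta)\text{ for }j\ne k,l\}.
$$

It is a relatively open subset of the hyperplane $L_{kl}=\{s:w_{kl}\cdot\bar s=0\}$. On $F_{kl}$ put

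$$
z(s)=(e_k-e_l)\otimes\bar s,\qquad d\mu(s)=\frac{q(s)\tau_k(s;\theta)}{|b_{kl}|}\,dS(s),
$$

where $dS$ is surface measure, or counting measure if $p=1$. The matrix $H=\int zz^\top d\mu$, integrated over all faces, is the risk curvature of Setoudehtazangi and McLachlan (2026a,b) in this model.

Let $J(x;\vartheta)$ be the Fisher information of a label at $x$. Put $J(x)=J(x;\theta)$ and $M(\xi)=\int J\,d\xi$. The oracle constant is

$$
V(\theta)=\tfrac12\inf\big\{\operatorname{tr}(HM(\xi)^{-1}):\ \xi\text{ a probability measure on }\mathcal X,\ M(\xi)\succ0\big\}. \tag{3.1}
$$

It is finite because $M(P)\succ0$, and it is positive exactly when some face is nonempty.

We measure exploration by

$$
W_n=\mathrm{Id}+\sum_{i\le n}\bar x_i\bar x_i^\top,\qquad\lambda_n=\lambda_{\min}(W_n).
$$

By martingale convergence, $\pi_n$ almost surely converges weakly to the posterior $\pi_\infty$ given all observations.

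**Proposition 3.1.** *For every strategy the following hold almost surely.*

*(i) If $\pi_\infty\{w_{kl}(\vartheta)\in\Lambda\}>0$ for some $k\ne l$ and some line $\Lambda$ through the origin, then $\lambda_n\to\infty$.*

*(ii) If $\lambda_n\to\infty$, then $\pi_\infty=\delta_\theta$, and the maximum likelihood estimator eventually exists and converges to $\theta$.*

Supplementary Section S1 contains the proof. Part (i) says that a learner cannot find a face so quickly that its queries fail to reveal the scale of the coefficients.

Next we move the faces to their estimated positions. For $s\in L_{kl}$, let $s_n$ be the point of the line $s+\mathbb Rb_{kl}$ at which $w_{kl}(m_n)\cdot\bar s_n=0$. Define

$$
z_n(s)=(e_k-e_l)\otimes\bar s_n,\qquad H_n=\int z_nz_n^\top d\mu,\qquad I_n=\sum_{i\le n}J(x_i;m_n),\qquad\Sigma_n=I_n^{-1},
$$

$$
\Phi_n=\operatorname{tr}(H_n\Sigma_n),\qquad\psi_n(x)=\operatorname{tr}\{H_n\Sigma_nJ(x)\Sigma_n\}.
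$$

These quantities are used only in the analysis.

**Proposition 3.2.** *For every strategy, almost surely on the event that $V(\theta)>0$ and $\lambda_n\to\infty$,*

$$
\sup_{x\in\mathcal X}\big|G_n(x)-\tfrac12\psi_n(x)\big|=o\Big(\max_{x\in\mathcal X}\psi_n(x)\Big), \tag{3.2}
$$

$$
\{\tfrac12-o(1)\}\Phi_n\le r_n\le\{\tfrac12+o(1)\}\Phi_n+O(\lambda_n^{-8}). \tag{3.3}
$$

The function $\psi_n$ has the form of the marginal value in Setoudehtazangi and McLachlan (2026b). Equation (3.2) identifies it with the exact Bayesian gain, with no restriction on the condition number of $I_n$.

**Theorem 3.3.** *For every strategy, $\liminf_nnr_n\ge V(\theta)$ almost surely. Moreover, if $\theta$ is drawn from $\pi$ and the strategy may depend on the horizon, then*

$$
\liminf_n\ n\inf_{\text{strategies}}\mathbb E\,r_n\ \ge\ \int V\,d\pi .
$$

Both results are proved in Supplementary Section S3.

## 4. First-order optimality of expected error reduction

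The remainder in (3.3) is harmless only if $\lambda_n$ grows fast enough. EER ensures this without being told to.

**Proposition 4.1.** *Under EER, almost surely, $\lambda_n\ge n^{1/4}$ for all large $n$.*

Supplementary Section S4 contains the proof. Our main result follows.

**Theorem 4.2.** *Under EER, almost surely,*

$$
\lim_{n\to\infty}nr_n=V(\theta).
$$

The theorem can be restated in terms of label counts and of where the queries fall. Let $N_\varepsilon=\inf\{n:r_n\le\varepsilon\}$, and let $\xi_n$ be the empirical distribution of the first $n$ queries.

**Corollary 4.3.** *The following hold almost surely when $V(\theta)>0$.*

*(i) As $\varepsilon\downarrow0$, every strategy has $\liminf\varepsilon N_\varepsilon\ge V(\theta)$, and EER has $\varepsilon N_\varepsilon\to V(\theta)$.*

*(ii) Under EER, every weak limit point $\xi$ of $\xi_n$ is an optimal design, in the sense that*

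$$
\lim_{\delta\downarrow0}\operatorname{tr}\{H(M(\xi)+\delta\,\mathrm{Id})^{-1}\}=2V(\theta).
$$

The proofs are in Supplementary Section S5. When $V(\theta)>0$, (3.2) shows that the largest gain is eventually positive. The random draw in the definition of EER is then used only finitely often.

## 5. Logarithmic loss and a singular example

Roy and McCallum also proposed a version for logarithmic loss. Its Bayesian form is the expected predictive information gain of Bickford Smith et al. (2023). Let $E_n^y$ be the posterior expectation after a further observation $(x,y)$. The excess risk and the gain are

$$
r_n^{\log}=\int E_n\,\mathrm{KL}\{\tau(u)\,\|\,E_n\tau(u)\}\,dP(u),
$$

$$
G_n^{\log}(x)=\int\sum_yE_n\tau_y(x)\;\mathrm{KL}\{E_n^y\tau(u)\,\|\,E_n\tau(u)\}\,dP(u).
$$

Let $V^{\log}(\theta)$ be (3.1) with $H$ replaced by $M(P)$.

**Theorem 5.1.** *Almost surely, every strategy has $\liminf nr_n^{\log}\ge V^{\log}(\theta)$, and the rule that maximizes $G_n^{\log}$ over $\mathcal X_n$ has $nr_n^{\log}\to V^{\log}(\theta)$.*

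This is also proved in Supplementary Section S5.

The two rules are not interchangeable. Take $p=1$ and $K=2$, with slope $b$ and threshold $s\in U$. Then $H=q(s)\bar s\bar s^\top/(2|b|)$. For every $t$, the Cauchy–Schwarz inequality gives

$$
\bar t^{\,\top}M(\xi)^{-1}\bar t\ \ge\ \Big(\int\tau_1\tau_2\,d\xi\Big)^{-1}\ \ge\ 4, \tag{5.1}
$$

where the probabilities are evaluated at $\theta$. The designs $(1-\delta)\delta_s+\delta P$ approach equality at $t=s$. Hence $V(\theta)=q(s)/|b|$, and the only optimal design is the singular design $\delta_s$. Zero–one EER therefore has $\xi_n\to\delta_s$ and $n^{1/4}\le\lambda_n=o(n)$.

Under the logarithmic rule, the proof of Theorem 5.1 shows that $M(\xi_n)^{-1}$ stays bounded. Thus $\int\tau_1\tau_2\,d\xi_n$ stays away from $1/4$. By (3.3) and (5.1), that rule has $\liminf nr_n>V(\theta)$ for zero–one loss.

## 6. Discussion

Examples in which myopic acquisition fails exploit labels that are useful jointly but worthless one at a time. With continuously distributed features, some test points lie arbitrarily close to the estimated boundary whenever that boundary meets the domain. Any label that moves the boundary then has positive value. Proposition 3.2 shows that this value is asymptotically the derivative of the long-run criterion.

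The results have definite limits. They are asymptotic, with the dimension and the number of classes fixed. They assume a correct model, exact posterior calculations and candidate sets that become dense. They exclude a null set of parameters. Theorem 4.2 gives almost sure convergence, and we do not prove the uniform integrability needed for convergence of $n\,\mathbb E r_n$. The exponent in Proposition 4.1 is not claimed to be sharp.

## 7. Conclusion

In multinomial logistic classification, choosing each label for its immediate effect attains the best possible leading coefficient of the posterior excess risk. This holds for zero–one loss and for logarithmic loss, each with its own greedy rule. When the Bayes classifier is not constant, planning further ahead can save only a vanishing fraction of the labels.

---

# Supplementary Material

Constants $c,C>0$ may depend on the model, on $\theta$ and on the sample path, but not on $n$ or on feature points. Asymptotic statements are pathwise and concern large $n$. We use that $\theta\in\operatorname{supp}\pi_\infty$ almost surely.

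## S1. Learning a face forces consistency

Let $\ell_n$ be the negative log-likelihood. It is convex, with Hessian $\sum_{i\le n}J(x_i;\vartheta)$. Here $J(x;\vartheta)=\Gamma(x;\vartheta)\otimes\bar x\bar x^\top$, and $\Gamma$ is the covariance matrix of $e_Y$. We have $\Gamma\preceq\mathrm{Id}$ everywhere and $\Gamma\succeq c\,\mathrm{Id}$ on bounded parameter sets. Class probabilities at $\vartheta$ and $\vartheta'$ differ by a factor at most $e^{C|\vartheta-\vartheta'|}$, so

$$
J(x;\vartheta)\preceq e^{C|\vartheta-\vartheta'|}J(x;\vartheta'). \tag{S1.1}
$$

Put $v_n=\bar x_{n+1}^\top W_n^{-1}\bar x_{n+1}$. These numbers are uniformly bounded, and

$$
\sum_nv_n=\infty,\qquad\sum_{i<n}v_i\le C\log n,\qquad\sum_nv_n^2<\infty. \tag{S1.2}
$$

The first two statements follow from $\det W_{n+1}=(1+v_n)\det W_n$ and $n\le\det W_n\le(Cn)^{p+1}$. The third follows from

$$
v_n^2\le C|W_n^{-1}\bar x_{n+1}|^2=C(1+v_n)(\operatorname{tr}W_n^{-1}-\operatorname{tr}W_{n+1}^{-1}).
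$$

### Proof of Proposition 3.1

We keep the strategy fixed and draw the parameter from a standard Gaussian law $\gamma$. This device for obtaining almost-everywhere consistency is used by Sternby (1977) for least squares. Let $\gamma_n$ and $\gamma_\infty$ be the corresponding posteriors. The joint law under $\pi$ has density $\pi(\theta)/\gamma(\theta)$ with respect to the joint law under $\gamma$. Almost sure statements therefore transfer, and $\pi_\infty\ll\gamma_\infty$ almost surely. It suffices to prove the proposition for $\gamma$.

*Part (i).* Write $w(\vartheta)=w_{kl}(\vartheta)$. The density of $\gamma_n$ is log-concave, and the Hessian of its negative logarithm is at most $\mathrm{Id}\otimes W_n$. By the Cramér–Rao inequality, its covariance is at least $\mathrm{Id}\otimes W_n^{-1}$. A one-dimensional log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007). Hence, for $a\ne0$ and $t>0$,

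$$
\gamma_n\big\{|w(\vartheta)\cdot a|\le t\,(a^\top W_n^{-1}a)^{1/2}\big\}\le2t. \tag{S1.3}
$$

Fix a large $L$, and let $T$ be the first index with $\sum_{i\le T}v_i\ge L$. This sum is at most $2L$. Conditioning on $\mathcal F_i$ and using (S1.3),

$$
\mathbb E\sum_{i\le T}v_i\,\mathbf 1\{(w(\theta)\cdot\bar x_{i+1})^2\le t^2v_i\}\le4tL .
$$

By Markov's inequality, $\sum_i(w(\theta)\cdot\bar x_i)^2\ge t^2L/2$ with probability at least $1-8t$. Let $L\to\infty$ and then $t\to0$. It follows that $w(\theta)$ almost surely lies outside the subspace

$$
\mathcal N=\Big\{v:\sum_i(v\cdot\bar x_i)^2<\infty\Big\}.
$$

This subspace is determined by the observations, so $\gamma_\infty\{w(\vartheta)\in\mathcal N\}=0$ almost surely.

Suppose that $\gamma_\infty\{w(\vartheta)\in\Lambda\}>0$. Then $\Lambda\not\subset\mathcal N$. If $\lambda_n$ were bounded, compactness of the unit sphere would give a nonzero $v\in\mathcal N$, and necessarily $v\notin\Lambda$. Choose $a\perp\Lambda$ with $a\cdot v\ne0$. Then

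$$
a^\top W_n^{-1}a\ge\frac{(a\cdot v)^2}{v^\top W_nv}\ge c .
$$

By (S1.3) and weak convergence, $\gamma_\infty\{w(\vartheta)\cdot a=0\}=0$. This is a contradiction.

*Part (ii).* On any fixed ball, the Hessian of $-\log\gamma_n$ is at least $c\lambda_n\mathrm{Id}$. By the inequality of Brascamp and Lieb (1976), the covariance of $\gamma_n$ conditioned on that ball is at most $(c\lambda_n)^{-1}\mathrm{Id}$. Apply this to increasing balls whose boundaries are $\gamma_\infty$-null. Then $\gamma_\infty$ is a point mass. Since it is the conditional law of $\theta$, it equals $\delta_\theta$ almost surely.

Let $\hat\theta_n$ minimize $\ell_n$ on the closed ball $B(\theta,1)$, and suppose that $|\hat\theta_n-\theta|\ge4\delta$. The map $\vartheta\mapsto(\vartheta+\hat\theta_n)/2$ sends $B(\theta,\delta)$ into $B(\theta,1)\setminus B(\theta,\delta)$ without increasing $\ell_n$. Thus $\gamma_n\{B(\theta,\delta)^c\}\ge c\,\gamma_n\{B(\theta,\delta)\}$, which is impossible for large $n$. Therefore $\hat\theta_n\to\theta$, and by convexity it is eventually a global minimizer. $\square$

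## S2. Posterior covariances under ill-conditioned designs

Work on a path with $\pi(\theta)>0$, $\lambda_n\to\infty$ and $\hat\theta_n\to\theta$. Put

$$
\eta=\{(\vartheta-m_n)^\top I_n(\vartheta-m_n)\}^{1/2},\qquad|h|_i^2=\sum_k(h_k\cdot\bar x_i)^2 .
$$

**Lemma S2.1.** *On such a path the following hold.*

*(i) $m_n\to\theta$, all posterior moments of $\eta$ are bounded, and $\operatorname{Cov}_n(\vartheta)=\{1+o(1)\}\Sigma_n$ in the Loewner order.*

*(ii) $|\nabla\ell_n(m_n)|\le C$.*

*(iii) Uniformly over vectors $z$ and functions $\varphi$ whose first two derivatives obey a fixed bound,*

$$
\operatorname{Cov}_n\{z\cdot\vartheta,\varphi(\vartheta)\}=z^\top\Sigma_n\nabla\varphi(\theta)+o(|\Sigma_nz|). \tag{S2.1}
$$

*Proof.* Substitute $\vartheta=\hat\theta_n+\{\nabla^2\ell_n(\hat\theta_n)\}^{-1/2}h$. By (S1.1), $\ell_n(\vartheta)-\ell_n(\hat\theta_n)\to|h|^2/2$ locally uniformly in $h$. By convexity, this difference is eventually at least $|h|/4$ for all $|h|\ge1$. Since $\pi$ is bounded and continuous, dominated convergence shows that all posterior moments of $h$ converge to standard normal moments. Together with (S1.1), this gives (i).

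The same domination shows that $Z_n^{-1}\int(1+\eta)e^{-\ell_n}\,d\vartheta\le C$, where $Z_n=\int\pi e^{-\ell_n}\,d\vartheta$. Also, $I_n$ is comparable to $\mathrm{Id}\otimes W_n$.

The third derivatives of the log-sum-exp function are bounded, and $\sum_i|\vartheta-m_n|_i^2\le C\eta^2$. So, for all $\vartheta$ and in Euclidean norm,

$$
\nabla\ell_n(\vartheta)=\nabla\ell_n(m_n)+I_n(\vartheta-m_n)+O(\eta^2).
$$

For Lipschitz $f$, integration by parts gives

$$
E_n[f\,\nabla\ell_n]=E_n\nabla f+Z_n^{-1}\int f\,\nabla\pi\;e^{-\ell_n}\,d\vartheta .
$$

Taking $f=1$ proves (ii). Now take $f=\varphi-E_n\varphi$, which satisfies $|f|\le C\lambda_n^{-1/2}(1+\eta)$. This yields

$$
I_n\operatorname{Cov}_n(\vartheta,\varphi)=E_n\nabla\varphi+O(\lambda_n^{-1/2})=\nabla\varphi(\theta)+o(1).
$$

Taking the inner product with $\Sigma_nz$ proves (iii). $\square$

By part (i), every fixed ball $B$ centered at $\theta$ satisfies

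$$
\pi_n(B^c)=O(\lambda_n^{-8}). \tag{S2.2}
$$

## S3. Boundary expansions and the lower bound

### Generic parameters

Outside a $\pi$-null set, $\theta$ has the following properties.

- **(G1)** $\pi(\theta)>0$, every $b_{kl}$ is nonzero, and the hyperplanes $L_{kl}$, $k<l$, are distinct.
- **(G2)** If $u\in L_{kl}$ lies in one of the manifolds forming $\partial U$, then $b_{kl}$ is not orthogonal to the tangent space of that manifold at $u$.
- **(G3)** For every $k$, $\max_{u\in\mathcal X}\min_{l\ne k}w_{kl}\cdot\bar u\ne0$.

For (G2), apply Sard's theorem to $u\mapsto b_{kl}\cdot u$ on each manifold and vary the intercept. The quantity in (G3) increases strictly when the logit of class $k$ is raised by a constant, so it vanishes only on a null set. By (G2), $L_{kl}\cap\partial U$ has surface measure zero.

Call class $k$ *present* if the quantity in (G3) is positive. There is a ball $B$ centered at $\theta$ such that, for $\vartheta\in B$, the other classes are suboptimal throughout $\mathcal X$ by a fixed margin.

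Removing finitely many affine subspaces of codimension at least two leaves $U$ connected. Hence the nonempty faces join the present classes into a connected graph. In particular, $V(\theta)>0$ exactly when at least two classes are present. Assume this from now until the proof of Theorem 3.3.

Put $\alpha_n^2=\operatorname{tr}(H_n\Sigma_n^2)=\int|\Sigma_nz_n|^2d\mu$. Since $H_n\to H$, $J$ is bounded and $M(P)\succ0$,

$$
\Phi_n\le C\alpha_n,\qquad\alpha_n^2\le\|\Sigma_n\|\Phi_n=o(\Phi_n),\qquad c\alpha_n^2\le\max_x\psi_n(x)\le C\alpha_n^2. \tag{S3.1}
$$

Moreover, if $k,l$ are present, $v\perp w_{kl}(m_n)$ and $z=(e_k-e_l)\otimes v$, then

$$
|\Sigma_nz|\le C|v|\,\alpha_n,\qquad z^\top\Sigma_nz\le C|v|^2\Phi_n. \tag{S3.2}
$$

To prove this, consider $\int\bar s_n\bar s_n^\top d\mu$. With two present classes, its range lies in $w_{kl}(m_n)^\perp$ and its limit has rank $p$. Hence $zz^\top\preceq C|v|^2H_n$, which gives (S3.2). With three or more present classes, two distinct hyperplanes carry faces, so the limit is positive definite. Then

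$$
\Phi_n\ge c/\lambda_n\ge c'\|\Sigma_n\|, \tag{S3.3}
$$

and (S3.2) follows from (S3.1).

### Proof of Proposition 3.2

*Coordinates.* For present classes $k<l$, write points of $\mathcal X$ as $u=s_n+t\,b_{kl}/|b_{kl}|^2$, with $s$ in a bounded part of $L_{kl}$. Then $du=dS(s)\,dt/|b_{kl}|$ and

$$
w_{kl}(\vartheta)\cdot\bar u=z_n(s)\cdot\vartheta+t\kappa(\vartheta),\qquad\kappa(\vartheta)=\frac{b_{kl}(\vartheta)\cdot b_{kl}}{|b_{kl}|^2}.
$$

Here $z_n\cdot m_n=0$ and $\kappa(\theta)=1$. Since $\tau_k-\tau_l=(\tau_k+\tau_l)\tanh\{w_{kl}(\vartheta)\cdot\bar u/2\}$, we have exactly

$$
(\tau_k-\tau_l)(u;\vartheta)=\rho(u;\vartheta)\,\{z_n\cdot\vartheta+t\kappa(\vartheta)\}. \tag{S3.4}
$$

The function $\rho$ is smooth and positive, has bounded derivatives in $\vartheta$, and satisfies $\rho(s;\theta)=\tau_k(s;\theta)$.

*Localization.* We shall integrate over slabs of vanishing width around the hyperplanes. Fix $\delta>0$ and divide the bounded part of $L_{kl}$ into three sets.

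1. Points within $\delta$ of $\partial U$ or of another hyperplane. Their surface measure tends to zero with $\delta$.
2. The remaining points of $F_{kl}$. In a thin slab over them, $q$ is uniformly continuous and classes $k,l$ exceed all others by a fixed margin.
3. All other points. A thin slab over them lies outside $\mathcal X$ or in a region where another class exceeds both $k$ and $l$ by a fixed margin.

Thin slabs over the last two sets do not meet the slabs of other pairs.

*The gain.* Let $\sigma_y(x)=\nabla\log\tau_y(x;\theta)$. Multiply (S3.4) by $\tau_y(x;\vartheta)$, apply (S2.1) with $\varphi=\rho(u;\cdot)\tau_y(x;\cdot)$, and divide by $E_n\tau_y(x)$. By (S3.2), uniformly in $u$, $x$ and $y$,

$$
E_n^y(\tau_k-\tau_l)(u)=\rho(u;\theta)\{t+d(u)+c_y\}+o(\alpha_n+|t|), \tag{S3.5}
$$

where

$$
d(u)=z_n^\top\Sigma_n\nabla\log\rho(u;\theta),\qquad c_y=z_n^\top\Sigma_n\sigma_y(x).
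$$

Both are $O(\alpha_n)$. The same formula holds for $E_n$ with $c_y$ replaced by zero.

The integrand in (2.1) equals

$$
\sum_yE_n\tau_y(x)\;E_n^y(\tau_{k_y}-\tau_{k_0})(u),
$$

where $k_0$ and $k_y$ are the predictions before and after the update. For large $n$ both are present classes. If they differ, (S3.5) for that pair forces $|t|\le C\alpha_n$, and the term is $O(\alpha_n)$.

The first set in the localization thus contributes at most $C\alpha_n^2$ times its surface measure. The third contributes nothing. Over the second, put $t'=t+d(s)$. The integrand there is

$$
\tau_k(s;\theta)\Big\{\sum_y\tau_y(x;\theta)(t'+c_y)_+-t'_+\Big\}+o(\alpha_n).
$$

Because $\sum_y\tau_y(x;\theta)c_y=0$, the expression in braces is supported on $|t'|\le C\alpha_n$. Its integral over $t'$ is

$$
\tfrac12\sum_y\tau_y(x;\theta)c_y^2=\tfrac12\,z_n^\top\Sigma_nJ(x)\Sigma_nz_n .
$$

Integrate over $s$, let $n\to\infty$ and then let $\delta\to0$. We obtain $G_n(x)=\tfrac12\psi_n(x)+o(\alpha_n^2)$ uniformly in $x$. By (S3.1), this is (3.2).

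*The risk.* Let $\mathcal E_n(\vartheta)$ be the excess risk of the current classifier when the parameter is $\vartheta$, so that $r_n=E_n\mathcal E_n$. Shrink $B$ so that $1/2\le\kappa\le2$ on it for every present pair.

By (S3.5), the classifier prefers $k$ to $l$ for $t>C\alpha_n$, and $l$ to $k$ for $t<-C\alpha_n$. The Bayes rule of $\vartheta\in B$ switches its preference at $t=-z_n\cdot\vartheta/\kappa(\vartheta)$. By (S3.2), $|z_n\cdot\vartheta|\le C\Phi_n^{1/2}\eta$. Integrating the absolute value of (S3.4) over the region of disagreement gives

$$
\mathcal E_n(\vartheta)\le C(\Phi_n\eta^2+\alpha_n^2)\qquad(\vartheta\in B).
$$

For fixed $A$, the localization and $\alpha_n^2=o(\Phi_n)$ give, uniformly on $\{\eta\le A\}$,

$$
\mathcal E_n(\vartheta)=\tfrac12\int(z_n\cdot\vartheta)^2d\mu+o(\Phi_n).
$$

Take posterior expectations, use Lemma S2.1(i), and let $A\to\infty$. Then $E_n[\mathcal E_n\mathbf 1_B]=\{\frac12+o(1)\}\Phi_n$. Since $0\le\mathcal E_n\le1$, (S2.2) gives (3.3). $\square$

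### Proof of Theorem 3.3

By weak convergence, $r_n$ tends to the corresponding functional $r_\infty$ of $\pi_\infty$. For the first assertion, only the case $V(\theta)>0$ and $r_\infty=0$ needs proof.

In that case continuity shows that, at each $u\in\mathcal X$, one class is optimal for all $\vartheta\in\operatorname{supp}\pi_\infty$. Take a nonempty face $F_{kl}$. The support contains $\theta$, so this class is $k$ on one side of the face and $l$ on the other. Hence $w_{kl}(\vartheta)\cdot\bar s=0$ for all $s\in F_{kl}$ and all $\vartheta$ in the support. This confines $w_{kl}(\vartheta)$ to a line, and Proposition 3.1 gives $\lambda_n\to\infty$.

By (3.3) and (S1.1),

$$
nr_n\ge\{\tfrac12-o(1)\}\operatorname{tr}\{H_nM(\xi_n)^{-1}\}.
$$

Fix $\delta\in(0,1)$ and put $M_{n,\delta}=M((1-\delta)\xi_n+\delta P)$. Its inverse is bounded, and $M(\xi_n)^{-1}\succeq(1-\delta)M_{n,\delta}^{-1}$. Since $H_n\to H$, the trace is at least $(1-\delta)\{2V(\theta)-o(1)\}$. Letting $\delta\to0$ proves the first assertion.

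For the second, suppose that strategies with horizons $n_j\to\infty$ have $n_j\mathbb Er_{n_j}\le v$. Pass to a subsequence for which $N_j=n_1+\dots+n_j$ satisfies $N_j/n_j\to1$. Run these strategies one after another, each ignoring earlier data. Additional data cannot increase the expected posterior risk, so this single strategy has $\limsup N_j\mathbb Er_{N_j}\le v$. The first assertion and Fatou's lemma give $v\ge\int V\,d\pi$. $\square$

## S4. Exploration under expected error reduction

This section proves Proposition 4.1 in three steps.

### Consistency

We begin with the supermartingale argument used by Bect et al. (2019). When $\theta$ is drawn from $\pi$, $\mathbb E(r_{n+1}\mid\mathcal F_n)=r_n-G_n(x_{n+1})$. Thus $\sum_nG_n(x_{n+1})<\infty$ almost surely. The candidate sets become dense, so the gain computed from $\pi_\infty$ vanishes on $\mathcal X$.

Its integrand is continuous and nonnegative, and so vanishes for all $u,x\in\mathcal X$. Say that class $k$ *leads* at $u$ if it maximizes $E_\infty\tau_k(u)$. If $k$ leads at $u$, then

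$$
E_\infty[(\tau_k-\tau_l)(u)\,\tau_y(x)]\ge0\qquad\text{for all }l,\ y\text{ and }x\in\mathcal X. \tag{S4.1}
$$

If $l$ also leads, equality holds. Take $x=u$ and subtract the equation for $y=l$ from that for $y=k$. This gives $E_\infty(\tau_k-\tau_l)^2(u)=0$, and hence

$$
w_{kl}(\vartheta)\cdot\bar u=0\qquad\text{for all }\vartheta\in\operatorname{supp}\pi_\infty. \tag{S4.2}
$$

Suppose that, for some pair, the points where both classes lead have an affine hull of dimension at least $p-1$. Then (S4.2) confines $w_{kl}(\vartheta)$ to a line, and Proposition 3.1 gives $\lambda_n\to\infty$.

Otherwise the ties lie in finitely many affine subspaces of codimension at least two. These do not disconnect $U$, so one class $k$ leads on all of $\mathcal X$. We claim that it is the only leader at every point.

Suppose that $l$ also leads at $u_0$. Let $\mathcal M$ be $U$ or a boundary manifold containing $u_0$, and let $a$ be tangent to $\mathcal M$ at $u_0$. The left side of (S4.1) is nonnegative on $\mathcal M$ and zero at $u_0$. Its derivative in $u$ along $a$ is therefore zero for all $x$ and $y$. Subtract the case $y=l$ from the case $y=k$, and differentiate in $x$ along $a$ at $u_0$. Both differentiations are justified because $\pi_\infty$ almost surely has a finite second moment. The result is

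$$
E_\infty\{\partial_a(\tau_k-\tau_l)(u_0)\}^2=0 .
$$

By (S4.2), the derivative in braces equals $\tau_k(u_0;\vartheta)\,b_{kl}(\vartheta)\cdot a$ on the support. Thus $u_0\in L_{kl}$ and $b_{kl}$ is orthogonal to the tangent space. This contradicts (G1) or (G2) and proves the claim.

The posterior class probabilities converge uniformly on $\mathcal X$, so for all large $n$ class $k$ is their unique maximizer everywhere. Whenever $G_n(x_{n+1})>0$, some label would make $k$ fail to be a maximizer somewhere at time $n+1$. Under $\theta$, every label has probability bounded below. By the conditional Borel–Cantelli lemma, $G_n(x_{n+1})>0$ only finitely often. The queries are then eventually independent draws from $P$, and $\lambda_n\ge cn$.

In all cases $\lambda_n\to\infty$ and $\pi_\infty=\delta_\theta$. If only one class is present, the preceding paragraph applies and proves the proposition.

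### A consequence of greedy choice

Assume that at least two classes are present. By (3.2), (S3.1), the uniform continuity of $J$ and the density of the candidates,

$$
\psi_n(x_{n+1})\ge\{1-o(1)\}\max_x\psi_n(x)\ge c\alpha_n^2. \tag{S4.3}
$$

The Cauchy–Schwarz inequality gives $\psi_n(x_{n+1})\le\Phi_n\operatorname{tr}\{\Sigma_nJ(x_{n+1})\}\le C\Phi_nv_n$. Together with (S3.1), this yields

$$
\alpha_n^2\le C\Phi_nv_n,\qquad\Phi_n\le C\alpha_n\le C'v_n. \tag{S4.4}
$$

By (S1.2), at least $n/4$ indices $i\in[n/2,n)$ satisfy $v_i\le C(\log n)/n$. Call these indices *good*. If three or more classes are present, (S3.3) and (S4.4) at a good index give $\lambda_n\ge cn/\log n$, which suffices.

### Two present classes

Let the classes be $k$ and $l$, and put

$$
\epsilon_j=\mathbf 1\{Y_j=k\}-\mathbf 1\{Y_j=l\},\qquad S_i=\sum_{j\le i}\epsilon_j\bar x_j .
$$

Suppose that $\lambda_n<n^{1/4}$ for some large $n$. We first show that

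$$
|S_i|\le Cn^{1/4}\log^2n\qquad\text{at every good }i. \tag{S4.5}
$$

Fix a good $i$. Write $\hat w=w_{kl}(m_i)$, which is close to $w_{kl}\ne0$, and put $\Omega=\hat w^\top W_i\hat w$. Decompose a unit eigenvector of $W_i$ for $\lambda_i$ as $g_1v+g_2\hat w/|\hat w|$, with $v\perp\hat w$ a unit vector. By (S3.2) and (S4.4),

$$
g_1^2\le\lambda_i\,v^\top W_i^{-1}v\le C\lambda_i\Phi_i\le Cn^{-3/4}\log n .
$$

So $|g_2|\ge1/2$. The triangle inequality in the $W_i$-norm and $\|W_i\|\le Cn$ now give

$$
\Omega\le C(\lambda_i+ng_1^2)\le Cn^{1/4}\log n. \tag{S4.6}
$$

For $j\le i$ put $t_j=\hat w\cdot\bar x_j$ and $\rho_j=\rho(x_j;m_i)$. At $(x_j;m_i)$ we have $\tau_k-\tau_l=\rho_jt_j$, and both probabilities equal $\rho_j+O(|t_j|)$. Let $T=\sum_{j\le i}\rho_jt_j\bar x_j$. The vector $S_i-T$ is a fixed linear image of $\nabla\ell_i(m_i)$, so it is bounded by Lemma S2.1(ii).

Choose $\nu\in\mathbb R^{K-1}$ so that $\nu\cdot e_y$ equals $\mathbf 1\{y=k\}-\mathbf 1\{y=l\}$ plus a constant. Then

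$$
\Gamma(x_j;m_i)\,\nu=\tau_ke_k-\tau_le_l-(\tau_k-\tau_l)\sum_y\tau_ye_y=\rho_j(e_k-e_l)+O(|t_j|).
$$

Multiplying by $t_j\bar x_j$ and summing gives

$$
I_i(\nu\otimes\hat w)=(e_k-e_l)\otimes T+O(\Omega). \tag{S4.7}
$$

Write $T=T_1v'+T_2\hat w$ with $v'\perp\hat w$ a unit vector. Then $|T_2|\le C|T\cdot\hat w|\le C\Omega$. Put $z=(e_k-e_l)\otimes v'$ and take the inner product of (S4.7) with $\Sigma_iz$. The left side gives $z\cdot(\nu\otimes\hat w)=0$. By (S3.2),

$$
|T_1|\,z^\top\Sigma_iz\le C\alpha_i\Omega .
$$

Since $z^\top\Sigma_iz\ge c/n$, we obtain $|T|\le C\Omega(1+n\alpha_i)$. With (S4.4) and (S4.6), this proves (S4.5).

It remains to show that (S4.5) is incompatible with the label noise. Work under $\theta$. Put $u_j=w_{kl}\cdot\bar x_j$ and $\beta_j=\mathbb E_\theta(\epsilon_j\mid\mathcal F_{j-1})=\rho(x_j;\theta)u_j$. The martingale strong law gives

$$
w_{kl}\cdot S_i=\sum_{j\le i}u_j\beta_j+o\Big(\sum_{j\le i}u_j^2\Big)+O(1).
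$$

Since $u_j\beta_j\ge cu_j^2$, it follows that $\sum_{j\le i}u_j^2\le C(1+|S_i|)$ for all $i$.

Put $L=n^{0.3}$, which exceeds the bound in (S4.5), and let $i$ be the last good index. Then $\sum_{j\le i}|\beta_j|\le C\sqrt{nL}$. Let $S_j^0$ be the first coordinate of $S_j$, the difference between the two class counts. Let $h$ be the convex function with $h(0)=0$ and $h'(t)=\max\{-1,\min(1,t/(L+1))\}$. Then

$$
h(S_{j+1}^0)-h(S_j^0)\ge h'(S_j^0)\,\epsilon_{j+1}+\frac{\epsilon_{j+1}^2}{2(L+1)}\mathbf 1\{|S_j^0|\le L\}.
$$

The right side is bounded in absolute value by $2$. Its conditional mean is at least $-|\beta_{j+1}|+(c/L)\mathbf 1\{|S_j^0|\le L\}$. By Azuma's inequality and the Borel–Cantelli lemma, for all large $n$ its centered partial sums up to time $n$ are at most $n^{0.6}$ in absolute value.

Sum over $j<i$. At least $n/4-1$ of the indicators equal one, so

$$
n^{0.3}\ge h(S_i^0)\ge cn^{0.7}-Cn^{0.65}-n^{0.6}.
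$$

This is impossible for large $n$, and Proposition 4.1 follows. $\square$

## S5. Attaining the oracle constant

### Proof of Theorem 4.2

If one class is present, the classifier is eventually optimal for all $\vartheta\in B$. Then (S2.2) and Proposition 4.1 give $nr_n\to0=V(\theta)$.

Assume that $V(\theta)>0$. By Theorem 3.3, (3.3) and Proposition 4.1, it suffices to show that $\limsup n\Phi_n\le2V(\theta)$. All conditional expectations below are under $\theta$.

*Replacing the information matrix.* Put $I_n^*=\sum_{i\le n}J(x_i)$, $\Sigma_n^*=(I_n^*)^{-1}$ and $\Phi_n^*=\operatorname{tr}(H_n\Sigma_n^*)$. By (S1.1), $\Phi_n^*/\Phi_n\to1$. We also need a finer comparison.

We use Theorem 1 of Abbasi-Yadkori et al. (2011). For martingale differences $\zeta_i\in[-1,1]$, it states that with probability at least $1-\delta$, simultaneously for all $n$,

$$
\Big|W_n^{-1/2}\sum_{i\le n}\zeta_i\bar x_i\Big|^2\le\log\det W_n+2\log(1/\delta).
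$$

Applied to each block of the score, it gives $|\Sigma_n^{1/2}\nabla\ell_n(\theta)|^2\le C\log n$. The Hessian of $\ell_n$ is comparable to $I_n$ on the segment from $\theta$ to $m_n$. With Lemma S2.1(ii), this implies $\sum_i|m_n-\theta|_i^2\le C\log n$.

For unit vectors $a$ and $a'$, the Cauchy–Schwarz inequality now gives

$$
|a^\top\Sigma_n(I_n-I_n^*)a'|\le C\sum_i|\Sigma_na|_i\,|m_n-\theta|_i\le C\Big(\frac{\log n}{\lambda_n}\Big)^{1/2}.
$$

By Proposition 4.1 the right side tends to zero. Hence $\Sigma_nI_n^*\to\mathrm{Id}$ and, uniformly in $z$,

$$
\Sigma_n^*z=\Sigma_nz+o(|\Sigma_nz|). \tag{S5.1}
$$

*One step.* Write $J=J(x_{n+1})$, $\sigma=\sigma_{Y_{n+1}}(x_{n+1})$ and $\psi_n=\psi_n(x_{n+1})$. By the Woodbury identity, $\Sigma_n^*-\Sigma_{n+1}^*=\{1+o(1)\}\Sigma_n^*J\Sigma_n^*$ in the Loewner order. Also $\Sigma_{n+1}^*=(\mathrm{Id}-\Sigma_{n+1}^*J)\Sigma_n^*$. Combining these with (S5.1) and (S3.2),

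$$
\operatorname{tr}(H_n\Sigma_{n+1}^*)=\Phi_n^*-\psi_n+o(\alpha_n^2),\qquad\Sigma_{n+1}^*z_n=\Sigma_nz_n+o(\alpha_n).
$$

The estimated faces also move. Since $z_n\cdot m_n=0$, Bayes' rule and (S2.1) give

$$
z_n\cdot m_{n+1}=\frac{\operatorname{Cov}_n\{z_n\cdot\vartheta,\tau_{Y_{n+1}}(x_{n+1})\}}{E_n\tau_{Y_{n+1}}(x_{n+1})}=z_n^\top\Sigma_n\sigma+o(\alpha_n).
$$

On $F_{kl}$ put $\omega=(e_k-e_l)\otimes(0,b_{kl}/|b_{kl}|^2)$. By the definition of $s_{n+1}$,

$$
z_{n+1}-z_n=-\frac{z_n\cdot m_{n+1}}{\kappa(m_{n+1})}\,\omega=-(z_n^\top\Sigma_n\sigma)\,\omega+o(\alpha_n).
$$

Expand $\Phi_{n+1}^*=\int z_{n+1}^\top\Sigma_{n+1}^*z_{n+1}\,d\mu$. The term quadratic in $z_{n+1}-z_n$ is $o(\alpha_n^2)$. Using (S4.3), we obtain

$$
\Phi_{n+1}^*=\Phi_n^*\,(1+d_n-a_n\Phi_n^*), \tag{S5.2}
$$

where

$$
a_n=\{1+o(1)\}\frac{\psi_n}{\Phi_n^2},\qquad d_n=h_n\cdot\sigma,\qquad h_n=-\frac2{\Phi_n^*}\int(z_n^\top\Sigma_n\omega)\,\Sigma_nz_n\,d\mu .
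$$

*The noise term.* Set $h_n=0$ when it is undefined. It is $\mathcal F_n$-measurable, and $\sigma$ is bounded with conditional mean zero. By (S4.4), $|h_n|\le C\alpha_n^2/\Phi_n\le Cv_n$. By (S1.2), $\sum|h_n|^2<\infty$. The martingale $\sum d_n$ therefore converges almost surely, and $\sum d_n^2<\infty$. For $n_0$ large, the products $\Pi_n=\prod_{n_0\le i<n}(1+d_i)$ have a finite positive limit.

*The drift term.* For any $\xi$ with $M(\xi)\succ0$, the Cauchy–Schwarz inequality for the trace gives

$$
\max_x\psi_n(x)\ge\operatorname{tr}\{H_n\Sigma_nM(\xi)\Sigma_n\}\ge\frac{\Phi_n^2}{\operatorname{tr}\{H_nM(\xi)^{-1}\}} .
$$

Use (S4.3) and $H_n\to H$, and then optimize over $\xi$. This gives $\liminf a_n\ge1/\{2V(\theta)\}$.

Finally, apply $(A-D)^{-1}\ge A^{-1}+DA^{-2}$, valid for $A>D\ge0$, to (S5.2):

$$
\frac{\Pi_{n+1}}{\Phi_{n+1}^*}\ge\frac{\Pi_n}{\Phi_n^*}+\frac{a_n\Pi_{n+1}}{(1+d_n)^2}.
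$$

Sum over $n$ and divide by $n\Pi_n$. We obtain $\liminf(n\Phi_n^*)^{-1}\ge1/\{2V(\theta)\}$, as required. $\square$

### Proof of Corollary 4.3

The posterior density is positive near $\theta$ and the Bayes rule varies there, so $r_n>0$ for every $n$. Thus $N_\varepsilon\to\infty$. When $N_\varepsilon$ is finite, $r_{N_\varepsilon}\le\varepsilon<r_{N_\varepsilon-1}$, and part (i) follows from Theorems 3.3 and 4.2.

For part (ii), pass to the limit along a subsequence in $\operatorname{tr}\{H_n(M(\xi_n)+\delta\,\mathrm{Id})^{-1}\}\le n\Phi_n^*$. This gives the upper bound $2V(\theta)$ for every $\delta$. Conversely, $\mathrm{Id}\preceq CM(P)$, so (3.1) gives the lower bound $2V(\theta)/(1+C\delta)$. $\square$

### Proof of Theorem 5.1

Both $r^{\log}$ and $G^{\log}$ are continuous under weak convergence of the posterior. For the lower bound we may assume $r_\infty^{\log}=0$. For the greedy rule, the supermartingale argument of Section S4 gives $G_\infty^{\log}\equiv0$. Either condition forces $\operatorname{Var}_\infty\tau_k(u)=0$ for all $k$ and $u$; in the second case take $x=u$ and $y=k$. So $\pi_\infty$ is a point mass, and Proposition 3.1 gives $\lambda_n\to\infty$.

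By Taylor's theorem, Lemma S2.1(i) and (S1.1), uniformly in $u$ and $x$,

$$
\operatorname{Cov}_n\{\tau_k(u),\tau_y(x)\}=\nabla\tau_k(u;\theta)^\top\Sigma_n^*\nabla\tau_y(x;\theta)+o(\|\Sigma_n^*\|).
$$

For probability vectors $a,a'$ with $a'$ bounded away from zero, $\mathrm{KL}(a\|a')=\frac12\sum_k(a_k-a_k')^2/a_k'+O(|a-a'|^3)$. Put $\Psi_n=\operatorname{tr}\{M(P)\Sigma_n^*\}$, which is comparable to $\|\Sigma_n^*\|$. Then

$$
r_n^{\log}=\{\tfrac12+o(1)\}\Psi_n,\qquad G_n^{\log}(x)=\tfrac12\operatorname{tr}\{M(P)\Sigma_n^*J(x)\Sigma_n^*\}+o(\Psi_n^2).
$$

By definition $n\Psi_n\ge2V^{\log}(\theta)$, which proves the lower bound. For the greedy rule, the Woodbury identity and the trace inequality used above give

$$
\Psi_{n+1}\le\Psi_n-\frac{1-o(1)}{2V^{\log}(\theta)}\,\Psi_n^2 .
$$

Taking reciprocals and summing yields $n\Psi_n\to2V^{\log}(\theta)$. $\square$
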